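\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Chained Search and Rescue by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brethouwer and Fokkink found the value of the chained Search and Rescue game
on a finite poset, when searches succeed independently and with positive
probability. Their proof uses dissipative network flows, linear programming
duality and random rounding. We give a short proof that needs none of these.
Minimizing a single sum of squares produces optimal strategies for both players.
\end{abstract}
\maketitle

\section{Introduction}

In the chained search-and-rescue game, or CSR game, Hider picks a location in a
finite poset $X$ and Searcher picks a chain, which she inspects from the bottom
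up. The inspection of $x$ succeeds with probability $p_x>0$, independently of
the others, and the first failure ends the game. Searcher wins if she gets to
Hider's location and inspects it successfully.

Search-and-rescue games are due to Lidbetter~\cite{L}. They have since been
studied on cycles~\cite{LX}, by means of polymatroids~\cite{HL}, and with
consolation prizes~\cite{YLB}. Brethouwer and Fokkink~\cite{BF} introduced the
CSR game. Their main result \cite[Theorem~6]{BF} says that its value is the
reciprocal of
\[
\max_A\ \Bigl(|A|+\sum_{x\in A^-}\frac{1-p_x}{p_x}\Bigr),
\]
where $A$ runs over the maximal antichains and $A^-$ consists of the locations
in or below $A$. The hard part is to find a strategy for Searcher. In~\cite{BF},
which has the only earlier proof that we know of, her strategies are modeled as
flows that lose mass at every node. The resulting linear program is dualized,
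and an optimal dual solution is rounded to an antichain at a random threshold.

We look instead for a random walk that makes Hider indifferent between
\emph{all} locations, including those he would never use. For example, let
$X=\{a,b,c\}$ with only $a<c$ and $b<c$, and let $p_a=p_b=\frac12$ and
$p_c=\frac23$. Searcher tosses a fair coin to start in $a$ or $b$, and moves on
to $c$ with probability $\frac34$. She wins with probability $\frac14$ wherever
Hider is. This is optimal, since Hider can toss a fair coin between $a$ and $b$.
She could move on to $c$ more often, but exact indifference has an advantage.
Up to scaling, it makes the starting weights affine functions of the transition
probabilities, and all products of probabilities disappear. We then minimize
the sum of the squares of the starting weights. The highest locations in which
Searcher can start turn out to form Hider's optimal antichain. The only
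existence theorem in the proof is that a continuous function on a nonempty
compact set has a minimum.

Several ingredients are borrowed. Hider's strategy and its analysis come from
\cite[Lemma~4]{BF}, and our walks extend the strategy of \cite[Lemma~5]{BF},
which follows a fixed partition into chains. Describing chains by the successor
of each element is the idea behind the proofs of Dilworth's theorem by Dantzig
and Hoffman~\cite{DH} and Fulkerson~\cite{Fu}; see \cite[\S8.2.2]{FFK} for a
weighted version. It leads here to a supply-and-demand problem of the kind
solved by Gale~\cite{G}. That a least squares solution reveals the tight
constraints is familiar from Fujishige's lexicographically optimal
bases~\cite{Fj}, which Hellerstein and Lidbetter~\cite{HL} connected to search
games on unordered sets. Our contribution is the way in which these ideas are
put together for the CSR game. None of these results is assumed in the proof.

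\medbreak
Section~2 fixes the notation, and Section~3 contains the whole proof.
A formula for a second game, the ordered game, is also stated in~\cite{BF}.
It is not needed for the CSR game, and in Section~4 we note that it fails on a
poset with three elements.

\section{Definitions and notation}

Let $(X,<)$ be a finite nonempty poset. Each $x\in X$ carries a Bernoulli random
variable $\beta_x$ with $p_x=Pr(\beta_x=1)\in(0,1]$. These variables are mutually
independent, which is the case called \emph{uncorrelated} in~\cite{BF}.
A \emph{search} is a chain $\sigma=(x_1<\cdots<x_n)$. Against the location $h$
its payoff, the \emph{rescue probability}, is
\[
\Pi(\sigma,h)=
\begin{cases}
p_{x_1}\cdots p_{x_j}&\text{if } h=x_j,\\
0&\text{if $h$ is not in $\sigma$.}
\end{cases}
\]
Searcher maximizes, Hider minimizes, and both may randomize.

As in~\cite{BF}, we write the odds of failure and their sums as
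\[
o_x=\frac1{p_x}-1,\qquad O_S=\sum_{x\in S}o_x .
\]
An \emph{antichain} is a nonempty set of pairwise incomparable locations. It is
\emph{maximal} if no other antichain contains it. For an antichain $A$ we put
\[
A^-=\{x\in X\colon x\leq a\text{ for some }a\in A\},\qquad W(A)=O_{A^-}+|A|.
\]
Enlarging an antichain strictly increases $W$. So the maximum of $W$ over all
antichains is the same as its maximum over the maximal ones.

\section{Chained Search and Rescue}

Every antichain gives a strategy for Hider.

\begin{lemma}\label{lem:hider}
For every antichain $A$, Hider can keep the rescue probability at or below
$1/W(A)$.
\end{lemma}

\begin{proof}
Hider gives weight $o_x$ to each $x\in A^-$ and an extra weight $1$ to each
$x\in A$, and divides by the total weight $W(A)$. The locations of a search that
lie in $A^-$ form an initial segment $x_1<\cdots<x_k$, possibly empty, of which
only the last can be in $A$. Put $\pi_0=1$ and $\pi_i=p_{x_1}\cdots p_{x_i}$.
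Then $o_{x_i}\pi_i=\pi_{i-1}-\pi_i$, so the rescue probability is at most
\[
\frac1{W(A)}\Bigl(\sum_{i=1}^k(\pi_{i-1}-\pi_i)+\pi_k\Bigr)=\frac1{W(A)}.\qedhere
\]
\end{proof}

Searcher's strategies will be upward random walks, with transition probabilities
$t_{yx}$ and starting weights $r_x$.

\begin{definition}
A \emph{plan} consists of numbers $t_{yx}\geq0$, one for each pair $y<x$, such that
\[
\sum_{x\colon x>y}t_{yx}\leq1\quad\text{for all }y,
\qquad
r_x:=\frac1{p_x}-\sum_{y\colon y<x}t_{yx}\geq0\quad\text{for all }x.
\]
Its \emph{cost} is $R=\sum_{x\in X}r_x$.
\end{definition}

\noindent The cost is positive, because $r_x=1/p_x$ if $x$ is minimal in $X$.

\begin{lemma}\label{lem:searcher}
A plan of cost $R$ gives Searcher a mixed strategy with rescue probability
exactly $1/R$ at every location.
\end{lemma}

\begin{proof}
Searcher draws her chain as follows. It starts in $x$ with probability $r_x/R$.
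From $y$ it continues to $x>y$ with probability $t_{yx}$, and it ends with the
remaining probability. Let $u_x$ be the rescue probability if Hider is in $x$.
A chain through $x$ either starts there or arrives directly from some $y<x$,
so by independence
\[
u_x=p_x\Bigl(\frac{r_x}R+\sum_{y\colon y<x}u_y\,t_{yx}\Bigr).
\]
If $u_y=1/R$ for all $y<x$, then $u_x=1/R$ by the definition of $r_x$.
The lemma follows by induction along the order.
\end{proof}

It remains to find a plan and an antichain with $R\leq W(A)$. Two examples,
which are not used later, show what such a pair looks like.

\medbreak
\textbf{No relations.} There are no transitions, and $R=O_X+|X|=W(X)$.

\medbreak
\textbf{A single chain.} On $1<\cdots<n$, take $t_{i,i+1}=1$ and all other
transitions zero. Then $r_1=o_1+1$ and $r_i=o_i$ for $i>1$, so $R=O_X+1=W(\{n\})$.

\medbreak
On a general poset the pair comes from least squares.

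\begin{theorem}[Brethouwer and Fokkink]\label{thm:main}
Consider the CSR game on a finite nonempty poset with independent $\beta_x$ and
all $p_x>0$. Its value is $1/W^*$, where $W^*$ is the maximum of $O_{A^-}+|A|$
over the maximal antichains $A$.
\end{theorem}

\begin{proof}
The plans form a compact set that contains $t=0$. Choose a plan that minimizes
$\sum_x r_x^2$. Let $S=\{x\colon r_x>0\}$, which is nonempty, and let $A$ be the
antichain of maximal elements of $S$. Thus $S\subseteq A^-$. We claim that
\begin{equation}\label{eq:full}
\sum_{x\in S\colon x>y}t_{yx}=1\qquad\text{for every }y\in A^-\setminus A.
\end{equation}

Suppose this fails at $y$. Then either $\sum_{x>y}t_{yx}<1$, or else $t_{yz}>0$
for some $z\notin S$. Pick $a\in A$ with $a>y$. Increase $t_{ya}$ by
$\varepsilon$, and in the second case also decrease $t_{yz}$ by $\varepsilon$.
For small $\varepsilon\in(0,r_a)$ this is again a plan. The weight $r_a$ drops by
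$\varepsilon$, in the second case $r_z$ rises from $0$ to $\varepsilon$, and the
other weights stay the same. So the sum of squares changes by at most
\[
(r_a-\varepsilon)^2-r_a^2+\varepsilon^2=2\varepsilon(\varepsilon-r_a)<0.
\]
This contradiction proves~\eqref{eq:full}.

Now sum the definition of $r_x$ over $S$. By~\eqref{eq:full} and $S\subseteq A^-$,
\[
R=\sum_{x\in S}\frac1{p_x}-\sum_{x\in S}\ \sum_{y\colon y<x}t_{yx}
\ \leq\ \sum_{x\in A^-}(o_x+1)-|A^-\setminus A|
\ =\ W(A)\ \leq\ W^*.
\]
Searcher therefore gets at least $1/W^*$ by Lemma~\ref{lem:searcher}, and Hider
concedes at most $1/W^*$ by Lemma~\ref{lem:hider}.
\end{proof}

Comparing the two guarantees gives $R=W(A)=W^*$. So the least squares plan is
optimal for Searcher, and the antichain read off from it is optimal for Hider.
This also recovers the observation in~\cite{BF} that the game can be solved in
polynomial time, for rational $p_x$. Indeed, an exact minimizer of a rational
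convex quadratic function on a rational polytope can be computed in time
polynomial in the input length~\cite{KTK}, and a plan has fewer than $|X|^2$
entries.

\section{Ordered Search and Rescue}

In the ordered game, or OSR game, a search is any sequence of distinct locations
in which no location is smaller than an earlier one. The payoff is as before.
For independent $\beta_x$, Theorem~3 in the arXiv version of~\cite{BF} gives the
value as
\begin{equation}\label{eq:osr}
\Bigl(O_X+\frac{P_MO_M}{1-P_M}\Bigr)^{-1},
\end{equation}
where $M$ is the set of maximal elements and $P_M=\prod_{x\in M}p_x$.
We have not reproved this formula, because it does not hold for every poset.

\medbreak
\textbf{Three locations and one relation.} Let $X=\{a,b,c\}$ with only $a<b$, and
let all $p_x=\frac12$. Then $M=\{b,c\}$ and \eqref{eq:osr} equals $\frac3{11}$.
The following searches are allowed and have the payoffs shown.
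\[
\begin{array}{c|ccc}
 &a&b&c\\ \hline
abc&1/2&1/4&1/8\\
cab&1/4&1/8&1/2\\
bc&0&1/2&1/4
\end{array}
\]
Mixing them in the ratio $10:8:7$ gives rescue probability
$\frac7{25}>\frac3{11}$ at every location. The upper bound in~\cite{BF} treats
the order on $X$ as an extension of the order that puts all of $X\setminus M$
below all of $M$. That is not the case here, since $a$ is not below $c$.
The example has no bearing on Theorem~\ref{thm:main}.

\section{Conclusion}

For independent searches with positive success probabilities, the value of the
CSR game on any finite poset follows from a telescoping sum, a one-line
recursion, and one perturbation of a sum of squares. The proof exhibits both
optimal strategies, so it does not even need the minimax theorem. It also shows
that Searcher can play optimally by a walk that remembers only its current
location and rescues with the same probability everywhere. Independence is used
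in both lemmas, and we make no claim about correlated searches.

\end{document}
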